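# Limits of Combining Truncated Local Search Solutions of the Random Three-Index Axial Assignment Problem

Claude

*Autonomous unpublished manuscript*

**Abstract:** Afraimovich and Emelin proposed to finish a heuristic for the three-index axial assignment problem by assembling a new solution from the triples of those already found. They observed gains of 4–8% on small random instances. We bound the gain on large ones. The costs are independent and uniform on [0, 1], and the pool of solutions comes from polynomially many independent runs of dimensionwise local search, each with a random start and at most $n^\delta$ iterations. For every $\varepsilon>0$ and sufficiently small $\delta>0$, with high probability no sequence of combinations of at most six solutions at a time, however long, improves the best member of the pool by more than a fraction $n^{-1+\varepsilon}$. Six cannot be replaced by seven. If each run has one iteration and the pool size tends to infinity, then with high probability one combination of some seven members gains a constant fraction.

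**Keywords:** axial assignment problem; solutions combination; local search; random costs; lower bound

**MSC:** 90C27; 90C59; 60C05

## 1. Introduction

The three-index axial assignment problem is NP-hard [1], and heuristics for it often generate many feasible solutions and keep only the cheapest. Afraimovich and Emelin [2–4] suggested combining these solutions instead, that is, optimizing over the triples that occur in them. Related ideas appear in optimal recombination [5] and in searching the union of local optima [6].

Two solutions can be combined optimally in linear time [2], whereas combining four is NP-hard [4]. Larger pools are treated in [3] by successive combination of pairs. In the experiment reported in [3,4], the costs were random, $10\le n\le19$, and the pool consisted of $n^3$ random solutions improved by the dimensionwise local search of [7] (see also [8]). Successive combination gained about 4–8% over the best member. It is natural to ask whether this gain persists as $n$ grows, and how much an exact solver for the NP-hard case of four solutions would add.

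We answer both questions for independent uniform costs, pools of polynomial size, and local search limited to $n^\delta$ iterations with a small $\delta>0$. Even an unlimited number of combinations of six solutions at a time gains at most a fraction $n^{-1+\varepsilon}$ (Theorem 1). The bound needs no complexity assumption, and intermediate combinations may increase the cost. With seven solutions the bound fails, already for one-iteration runs (Theorem 2).

We know of no earlier asymptotic bound on this gain. For random costs, the expected optimum has order $1/n$ [9], and other algorithms are analyzed in [10]. The closest combinatorial result is due to Cooper, Frieze, Molloy and Reed [11]. Their threshold for perfect matchings in random regular 3-uniform hypergraphs lies between degrees six and seven, and the moment calculations in our Lemmas 4 and 7 follow their method. Unions of random perfect matchings are compared with random regular hypergraphs in [12], and the appearance of further matchings beside a planted one is studied in [13]. Our setting has two additional difficulties. The solutions depend on each other through the cost matrix, and the results of combinations may be combined again without limit.

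Section 2 describes the model. Section 3 bounds the dependence between runs of the local search. Section 4 proves the lower bound for six solutions, and Section 5 treats seven.

## 2. Solutions Combination Problem for a Random Pool

Let $I,J,K$ be disjoint sets of $n$ indices each. We identify a feasible solution with a set $x\subseteq I\times J\times K$ of $n$ triples that contains every index exactly once. There are $(n!)^2$ solutions, and the cost of $x$ is
$$C(x)=\sum_{(i,j,k)\in x}c_{ijk}.$$
Throughout, the $c_{ijk}$ are independent and uniform on $[0,1]$. Almost surely, different solutions have different costs.

A *combination* of $x^1,\dots,x^m$ is any feasible solution contained in $x^1\cup\dots\cup x^m$. The problem $Z(W(x^1,\dots,x^m))$ of [4] asks for the cheapest combination.

A *line* is a set of $n$ triples with two indices fixed and the third free. The pool is generated by the local search of [7] with a limit $T\ge1$ on the number of iterations.

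**Algorithm 1.** *One run of the local search*

- **Step 1.** Choose a uniformly random feasible solution $x^0$.
- **Step 2.** For $t=1,\dots,T$, let the free index set be $K,J,I,K,\dots$ in turn. Read the costs on the $n$ lines with this free set that pass through the triples of $x^{t-1}$. Let $x^t$ be the cheapest feasible solution in the union of these lines. This is a two-index assignment problem.
- **Step 3.** Return the last solution obtained.

Step 2 may also be stopped after any iteration $t$ by a fixed rule that depends only on $n$ and $C(x^1),\dots,C(x^t)$.

The *pool* $y^1,\dots,y^N$ consists of the outputs of $N$ runs on the same matrix with independent starts. Put $C'=\min_b C(y^b)$. Let $\mathcal C_m$ be the smallest family that contains the pool and every combination of at most $m$ of its own members. Any strategy that combines at most $m$ solutions at a time returns a member of $\mathcal C_m$.

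We write $V(X)$ for the set of indices occurring in a set $X$ of triples. "With high probability" (whp) means with probability tending to 1 as $n\to\infty$. Inequalities are asserted for sufficiently large $n$.

## 3. Dependence between Runs of the Local Search

Fix an integer $a\ge1$ and $\varepsilon\in(0,1)$, and put
$$A=18a+3,\qquad \eta=\frac1{10A^3},\qquad \beta=\min\Big(\frac{\eta}{400},\frac\varepsilon2\Big),\qquad \delta=\frac{\beta}{400A}.\tag{1}$$
In Sections 3 and 4 we assume $N\le n^a$ and $T\le n^\delta$. We also write
$$L=\ln n,\qquad \lambda=TL^4,\qquad p=\lambda/n,\qquad \Lambda=T\lambda,\qquad h=\lfloor n^{2\beta}\rfloor .$$
Then $\Lambda\to\infty$ and $\Lambda\le n^{3\delta}$, so
$$\Lambda^{66A}\le n^{\beta/2}.\tag{2}$$
A triple is *cheap* if its cost is at most $p$. Let $G$ be the set of cheap triples.

**Lemma 1.** *With probability $1-n^{-\omega(1)}$:*

*(a) every line contains between $1$ and $2\lambda$ cheap triples;*

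*(b) in every run, $x^t\subseteq G$ for all $t\ge1$, and $C(x^1)=O(L^3)$;*

*(c) $C'\ge 1/(16T)$.*

**Proof of Lemma 1.** Part (a) follows from the Chernoff bound. For (b) and (c) it suffices to consider one run.

A run reads at most $Tn^2$ entries, each of which is uniform when first read. The number of these below $1/(8Tn)$ is dominated by a binomial variable with mean $n/8$. It is therefore less than $n/2$ except with probability $e^{-\Omega(n)}$. This proves (c).

For (b) we adapt the short alternating path argument used for the two-index problem [14, Section 10]. Put $p_0=L^2/n$ and $\tau_t=tp_0(1+\log_2n)\le p$. We show by induction that all entries of $x^t$ are at most $\tau_t$, for $t\ge1$.

Except with probability at most $3\sum_{u\ge1}n^{4u}(1-p_0)^{un/2}=n^{-\omega(1)}$, any $u\le n/4$ parallel lines have entries at most $p_0$ at more than $2u$ different free indices. Assume this holds.

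Consider iteration $t$. Its rows are the lines read, and its columns are the free indices. Fix a column $v$. Let $\Gamma(\rho)$ be the least cost of assigning the rows other than $\rho$ to the columns other than $v$. Call $\rho$ *good* if $\Gamma(\rho)\le\min\Gamma+p_0\log_2n$.

More than $n/4$ rows are good. To see this, let the minimum of $\Gamma$ be attained by the row $\rho^*$ and the assignment $M$. Draw an arc $\rho\to\rho'$ when the entry $(\rho,M(\rho'))$ is at most $p_0$. Any $u\le n/4$ rows have at least $2u$ out-neighbors, so more than $n/4$ rows are within distance $\log_2n$ of $\rho^*$. Shifting $M$ along a shortest path shows that each of them is good.

If some good row has an entry at most $\tau_{t-1}+p_0$ in column $v$, then optimality forces the entry of $x^t$ in that column to be at most $\tau_t$.

It remains to find such a row. Obtain $\hat c$ from $c$ by raising all entries above $\tau_{t-1}$ to 1. Perform $t-1$ iterations on $\hat c$, breaking ties by a fixed rule. Under the induction hypothesis they agree with the true iterations. Define the good rows using the resulting lines and the true costs. These rows are determined by $x^0$, $\hat c$ and the costs of the triples that avoid $v$. Given these data, the costs of the triples containing $v$ are independent, and each is at most $\tau_{t-1}+p_0$ with probability at least $p_0$. Hence the probability that more than $n/4$ rows are good and none has such an entry is at most $e^{-L^2/4}$. A union bound over $t$ and $v$ completes the proof. □

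Until the end of Section 4 we restrict every iteration to cheap triples. If the first iteration then has no solution, the run returns $x^0$. By Lemma 1(b), whp this changes no member of the pool. A restricted run depends only on its start and on the positions and costs of the cheap triples that it reads.

Each run has $n$ *threads*, one starting at each triple of $x^0$. In iteration $t$ a thread reads the line through its current triple and moves to the triple of $x^t$ on that line. A thread *touches* a set $X$ if it reads a line that meets $X$. In particular, at least $|X\cap y^b|$ threads of run $b$ touch $X$.

**Lemma 2.** *Fix at most six runs and a set $X$ of $\ell\ge1$ triples with $\ell\Lambda\le n^{1/9}$. For $0\le s\le6\ell$,*
$$\mathbb P\big(X\subseteq G\text{ and at least }s\text{ threads of these runs touch }X\big)\le p^\ell\Big(\frac{(\ell\Lambda)^5}{n}\Big)^{s}.$$

**Proof of Lemma 2.** We may assume $s\ge1$. Condition on $X\subseteq G$. Number the threads of each run in random order, so that their initial $I$-indices and $J$-indices form two independent uniform permutations.

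For each thread $\pi$ and each $t\le T$, draw in advance a subset $R_{\pi,t}$ of the free set of iteration $t$, keeping every index independently with probability $p$. Execute the runs one after another. When $\pi$ reads its line in iteration $t$, a triple on it that is outside $X$ and has not been read before is declared cheap exactly when its free index is in $R_{\pi,t}$. Cheap triples receive independent uniform costs in $[0,p]$. This generates the runs with the correct conditional law.

The *tokens* of $\pi$ are its initial $I$-index and $J$-index and the elements of all the sets $R_{\pi,t}$, counted with multiplicity. They do not depend on the decisions of the algorithm.

Form one block for each thread, carrying the indices of its tokens. Form also a *root* block, which has no thread and carries $V(X)$. While two blocks share at least two indices, merge them.

For each line read by $\pi$, the final block of $\pi$ carries both fixed indices and all indices of the cheap triples on that line. This follows by induction on the time of reading. The fixed indices are initial tokens, or belong to a cheap triple on the previous line of $\pi$. A newly declared cheap triple has its free index in $R_{\pi,t}$. Any other cheap triple on the line is already carried by the root or by the block of an earlier reader. That block shares the two fixed indices with the block of $\pi$, so the two final blocks coincide. In particular, every thread touching $X$ ends in the root.

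List the tokens of a set of $k$ threads. Call a token a *repeat* if it lies in $V(X)$ or equals an earlier token. The number of repeats does not depend on the order. Each merger identifies at least two pairs of indices. So a block with $k$ threads has at least $2k-2$ repeats, and at least $2k$ if it contains the root.

Fix $k\le16\ell$ threads and $1\le d\le2k$. Their number of tokens is $\nu=2k+\mathrm{Bin}(kTn,p)$. Given the sizes of the sets $R_{\pi,t}$, expose the tokens one at a time. Each is uniform on at least $n-\nu$ values, so it is a repeat with conditional probability at most $2(3\ell+\nu)/n$. (This is trivial if $\nu>n/2$.) Therefore
$$\mathbb P(\text{at least }d\text{ repeats})\le \mathbb E\Big(\frac{2(3\ell+\nu)^2}{n}\Big)^d\le q^d,\qquad q=\frac{800(\ell\Lambda)^2}{n}.$$
Here we used Minkowski's inequality and the bound $\|\xi\|_j\le\mathbb E\xi+j$ for a binomial variable $\xi$. The latter follows by induction from $\mathbb E\xi^j\le\mathbb E\xi\cdot\mathbb E(\xi+1)^{j-1}$.

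Suppose the final root has at least $s$ threads. Either it has at most $s+2$, or at some moment a block first reaches $s+3$ or more threads, and that block has at most $2s+4\le16\ell$. (This use of an intermediate size comes from bootstrap percolation [15].) Put $\theta=6nq^2=O((\ell\Lambda)^4/n)$, so that $6n\theta^2\le1$. There are at most $6n$ threads, so the probability of either case is at most
$$\sum_{k\ge s}\theta^k+\sum_{k\ge s+3}6n\,\theta^{k-1}\le4\theta^s\le\big((\ell\Lambda)^5/n\big)^s.\qquad □$$

The next lemma shows that an event which is very unlikely for independent uniform solutions is also unlikely for members of the pool.

**Lemma 3.** *Let $r\le6$, and let $\mathcal F$ be a fixed family of $r$-tuples of solutions. Then*
$$\mathbb P\big((y^1,\dots,y^r)\in\mathcal F\big)\le n^{42h}\,\frac{|\mathcal F|}{(n!)^{2r}}+O(n^{-6a-1}).$$

**Proof of Lemma 3.** Let $Y$ be the number of cheap triples read by at least two of the $r$ runs. Assign to each such triple two threads that touch it. Under Lemma 1(a), a thread touches at most $2\Lambda$ cheap triples. Thus, if $Y\ge n^\beta$ and $k$ is a constant, a greedy choice gives at least $(n^\beta/2)^k/k!$ sets of $k$ cheap triples that are touched by at least $2k$ threads. By Lemma 2, the expected number of such sets is at most
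$$n^{3k}p^k\big((k\Lambda)^5/n\big)^{2k}=O(\Lambda^{11k}).$$
By (2) and Markov's inequality with $k$ large, $Y<n^\beta$ except with probability $O(n^{-6a-1})$.

Let $Q_b$ be the set of triples read by runs $1,\dots,b-1$, and let $O_b\subseteq Q_b$ consist of those also read by run $b$. Two iterations with different free sets read exactly $n$ common triples. Two iterations with the same free set share only whole lines, and under Lemma 1(a) at most $3Y$ lines are shared between runs. Hence, outside the exceptional events above,
$$|O_b|\le5T^2n+3Yn\le4n^{1+\beta}.$$

Take further independent cost matrices $c^1,\dots,c^r$. Let $H_b$ consist of the triples of $O_b$ that are cheap in $c$ or in $c^b$. There are at most $Y$ of the first kind. Given $O_b$, the number of the second kind is binomial with mean at most $4\lambda n^\beta$. So $|H_b|\le h$ for all $b$, except with probability $O(n^{-6a-1})$.

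Now condition only on the starts of the first $b-1$ runs, the entries they read, and $c^1,\dots,c^{b-1}$. For a fixed $H\subseteq Q_b$, let $c[H]$ equal $c^b$ on $Q_b\setminus H$ and $c$ elsewhere. This matrix is fixed on $H$ and has independent uniform entries elsewhere. The law of the output of run $b$ on $c[H]$ is therefore invariant under all relabelings of $I,J,K$ that fix $V(H)$ pointwise.

If $|H|\le h$, these relabelings form a subgroup of index at most $n^{3h}$ in a group that acts transitively on the solutions. Each of its orbits thus has at least $(n!)^2/n^{3h}$ elements. So any given output has probability at most $n^{3h}/(n!)^2$.

Run $b$ behaves identically on $c$ and on $c[H_b]$, because every entry it reads on which they differ is cheap in neither. There are at most $n^{4h}$ sets $H$ with $|H|\le h$. Hence, for every solution $z$, the conditional probability that $y^b=z$ and $|H_b|\le h$ is at most $n^{7h}/(n!)^2$. Multiplying over $b$ and summing over $\mathcal F$ proves the lemma. □

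## 4. Lower Bound for Combining Six Solutions

**Theorem 1.** *Fix an integer $a\ge1$ and $\varepsilon\in(0,1)$, and let $\delta$ be given by (1). If $N\le n^a$ and $T\le n^\delta$, then whp every $z\in\mathcal C_6$ shares all but at most $n^\varepsilon$ of its triples with some member of the pool and satisfies*
$$C(z)\ge(1-n^{-1+\varepsilon})\,C'.$$

We will enlarge each $y^b$ to a slightly larger set of triples $E_b$ and show that the solutions contained in at least one $E_b$ form a family closed under combination. The first step excludes combinations that are far from all the solutions combined.

**Lemma 4.** *Whp the following holds for every set $B$ of at most six runs. If a solution $z$ has at most $h$ triples outside $\bigcup_{b\in B}y^b$, then $|z\setminus y^b|\le n^{3\beta}$ for some $b\in B$.*

**Proof of Lemma 4.** Put $\varphi(\alpha)=-\alpha\ln\alpha+2(1-\alpha)\ln(1-\alpha)$, with $0\ln0=0$. We first show that nonnegative $\alpha_1,\dots,\alpha_6$ with sum 1 satisfy
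$$\sum_b\varphi(\alpha_b)\le-0.03\,u,\qquad u=1-\max_b\alpha_b.\tag{3}$$

The function $\varphi$ is concave on $[0,1/3]$ and convex on $[1/3,1]$. At the point $2/3$, its tangent at $1/6$ exceeds $-0.43$, while $\varphi(2/3)<-0.46$. So this tangent lies above $\varphi$ on all of $[0,2/3]$. If $u\ge1/3$, the sum in (3) is therefore at most
$$6\varphi(1/6)=\ln6+10\ln(5/6)<-0.03.$$
If $0<u<1/3$, concavity and the inequalities $-(1-u)\ln(1-u)\le u$ and $\ln(1-u/5)\le-u/5$ bound the sum by
$$\varphi(1-u)+5\varphi(u/5)\le u\big(\ln(5u)-1+2u/5\big)\le-0.35u.$$
The case $u=0$ is trivial. This proves (3).

Now let $y^1,\dots,y^r$, with $r\le6$, be independent uniform solutions. A violating $z$ splits into a part of size $n_0\le h$ and parts contained in the $y^b$, of sizes $n_b<n-n^{3\beta}$. For given sizes, the expected number of such split solutions is
$$\frac{(n!)^3}{n_0!\,n_1!\cdots n_r!}\prod_{b=1}^r\Big(\frac{(n-n_b)!}{n!}\Big)^2.\tag{4}$$
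This is at most $n^{3h}$ times the same expression with $(n_0,n_1)$ replaced by $(0,n_0+n_1)$. For the new sizes, Stirling's formula gives the value $\exp(n\sum_b\varphi(n_b/n)+O(L))$. By (3), a violating $z$ exists with probability at most $\exp(-0.03n^{3\beta}+O(hL))$.

Lemma 3 now bounds the probability for any fixed $B$ by $O(n^{-6a-1})$. There are $O(n^{6a})$ sets $B$. □

We next control small configurations. Let $B$ be a set of at most six runs and $X$ a set of triples. The *weight* $w(v)$ of an index $v\in V(X)$ is the number of triples of $X$ containing $v$, plus the number of $b\in B$ for which the triple of $y^b$ containing $v$ belongs to $X$. The *excess* of $X$ is
$$\operatorname{ex}_B(X)=\sum_{v\in V(X)}(w(v)-3)=3\Big(|X|+\sum_{b\in B}|X\cap y^b|-|V(X)|\Big).$$

**Lemma 5.** *Whp $\operatorname{ex}_B(X)\le A+\eta|X|$ for every such $B$ and every $X\subseteq G$ with $|X|\Lambda\le n^{\eta/100}$.*

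**Proof of Lemma 5.** Fix $B$ and the numbers $\ell=|X|$, $s=\sum_{b\in B}|X\cap y^b|\le6\ell$ and $u=|V(X)|$. There are at most $\ell^{3\ell}n^u$ sets of $\ell$ triples on $u$ indices. By Lemma 2, the expected number of $X\subseteq G$ with these parameters is at most
$$\ell^{3\ell}n^up^\ell\big((\ell\Lambda)^5/n\big)^s\le(\ell\Lambda)^{33\ell}\,n^{u-\ell-s}.\tag{5}$$
If $3(\ell+s-u)>A+\eta\ell$, this is at most $n^{-A/3}=n^{-6a-1}$. There are $O(n^{6a})$ sets $B$ and $o(n)$ choices of $(\ell,s,u)$. □

The *components* of a set of triples are defined by joining triples that share an index. A component is *trivial* if it is a single triple. As in the algorithm of [2], the components of the union of two solutions can be exchanged independently.

**Algorithm 2.** *Constructing $E_b$*

- **Step 1.** Set $E:=y^b$.
- **Step 2.** While there is a solution $z\subseteq G$ such that $z\cup y^b$ has exactly one nontrivial component and $1\le|z\setminus E|\le A$, set $E:=E\cup z$.
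- **Step 3.** Return $E_b:=E$.

Suppose $y^b\subseteq G$, which holds whp for all $b$. Then $E_b\subseteq G$. Exchanging the components of $z\cup y^b$ one at a time shows that every solution $z$ satisfies
$$z\subseteq G,\quad |z\setminus E_b|\le A\quad\Longrightarrow\quad z\subseteq E_b.\tag{6}$$

At every stage, $E$ is a union of solutions. If a triple of $E$ meets another, then one of these solutions omits it, so each of its three indices lies in another triple of $E$. Consequently,
$$\text{every index of a nontrivial component of }E\text{ lies in at least two of its triples.}\tag{7}$$

**Lemma 6.** *Put $S=2A(A+2)$. Whp every $E_b$ has at most $n^\beta$ nontrivial components, and each has at most $S$ triples.*

**Proof of Lemma 6.** The triples added in one pass of Step 2 lie in a single component of the new $E$. Let the *rank* of a component be the number of passes that contributed to it. A component $X$ of rank $k\ge1$ has at most $kA$ triples outside $y^b$. By (7) it has at most as many in $y^b$, so $|X|\le2kA$.

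We claim that $\operatorname{ex}_{\{b\}}(X)\ge k-1$. An index lying in $d$ triples of $X$ contributes $d-2$ to this excess, which is nonnegative by (7). Suppose a pass joins nontrivial components of ranks $k_1,\dots,k_j$, where $j\ge0$. It raises the degree of some index in each of them. By induction, the new excess is at least $\sum_i((k_i-1)+1)=k-1$, as claimed.

A pass joins at most $3A$ components. So the first component to have rank greater than $A+2$ would have rank at most $3A(A+2)+1$, and hence at most $10A^3$ triples. Its excess would be at least $A+2$, while Lemma 5 allows at most $A+1$. Thus all ranks are at most $A+2$, which gives the size bound.

Every nontrivial component contains a former component of rank one. The latter consists of at most $A$ triples of $y^b$ and equally many other cheap triples on the same indices. A union of $k$ such sets from different components has parameters $\ell=2s$ and $u=3s$, with $s\le kA$. For constant $k$, estimates (5) and (2) bound the expected number of these unions by $O(\Lambda^{66kA})=O(n^{\beta k/2})$. More than $n^\beta$ nontrivial components would give $\Omega(n^{\beta k})$ of them. Markov's inequality with $k$ large and a union bound over $b$ finish the proof. □

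**Proof of Theorem 1.** Assume the conclusions of Lemmas 1, 4, 5 and 6. In particular, $|E_b\setminus y^b|\le Sn^\beta$ for every $b$. Let $\mathcal E$ be the family of solutions contained in at least one $E_b$. It contains the pool. We show that it is closed under combination of at most six members.

Let $z$ be such a combination. Then $z\subseteq\bigcup_{b\in B}E_b\subseteq G$ for some $B$ with $|B|\le6$. At most $6Sn^\beta\le h$ triples of $z$ lie outside $\bigcup_{b\in B}y^b$. By Lemma 4, some member of $B$, say 1, satisfies $|z\setminus y^1|\le n^{3\beta}$. Put $U=z\setminus E_1$, so that $|U|\le n^{3\beta}$.

For each $e\in U$ choose $b(e)\in B\setminus\{1\}$ with $e\in E_{b(e)}$. Select the component of $E_{b(e)}$ that contains $e$, and the at most three components of $E_1$ that meet $e$. Let $X$ be the union of all selected components. Then $X\subseteq G$ and $|X|\le4S|U|$, so $|X|\Lambda\le n^{4\beta}\le n^{\eta/100}$. We bound the weights in $X$ from below.

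1. Let $v$ be an index of some $e\in U$. Then $X$ contains two different triples through $v$, namely $e$ and the triple of $y^1$. It also contains the triples of both $y^1$ and $y^{b(e)}$ through $v$. Hence $w(v)\ge4$.
2. Let $v$ be an index of a selected nontrivial component of some $E_b$. This component contains the triple of $y^b$ through $v$, so (7) gives $w(v)\ge3$.
3. A selected trivial component is either a triple of $U$, or a triple $f$ of $y^1$ that is isolated in $E_1$ and meets a triple of $U$. In the second case $f\notin z$. The triples of $z$ covering the indices of $f$ then lie outside $E_1$, and hence in $U$. In both cases all indices of the component fall under case 1.

Thus every weight is at least 3, and the $3|U|$ indices of $U$ have weight at least 4. Since $4S\eta\le1$, Lemma 5 gives
$$3|U|\le\operatorname{ex}_B(X)\le A+4S\eta|U|\le A+|U|.$$
So $|U|\le A$, and (6) yields $z\subseteq E_1$. We conclude that $\mathcal C_6\subseteq\mathcal E$.

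Finally, a solution $z\subseteq E_b$ omits at most $Sn^\beta\le n^\varepsilon$ triples of $y^b$, each of cost at most $p$. By Lemma 1(c),
$$C(z)\ge C(y^b)-Sn^\beta p\ge\big(1-16S\Lambda n^{\beta-1}\big)C(y^b)\ge(1-n^{-1+\varepsilon})\,C'.\qquad □$$

Theorem 1 also covers runs with a tolerance in place of an iteration limit. Suppose a run stops as soon as $C(x^{t-3})-C(x^t)<n^{-\delta/2}$ for some $t\ge4$. Since whp $C(x^1)=O(L^3)$ in all runs, they all stop within $n^\delta$ iterations.

The solutions in $\mathcal C_6$ are also far from optimal. The expected optimum is $O(1/n)$ for exponential costs of mean 1 [9], and hence for the stochastically smaller uniform costs. By Theorem 1 and Lemma 1(c), whp every member of $\mathcal C_6$ costs at least $n^{1-2\delta}$ times the optimum.

## 5. Combination of Seven Solutions

**Theorem 2.** *There is an absolute constant $\gamma>0$ with the following property. If $T=1$, $N\to\infty$ and $N\le n^a$ for a fixed $a$, then whp some seven members of the pool have a combination $z$ with $C(z)\le(1-\gamma)C'$.*

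The *projection* of a solution is its set of pairs in $I\times J$.

We will use a standard fact about permutations. Fix $\Delta$, and forbid at most $\Delta$ cells in each row and each column of a $\nu\times\nu$ board. Then, as $\nu\to\infty$,
$$\mathbb P(\text{a uniform permutation avoids all forbidden cells})\ge e^{-\Delta}-o(1).\tag{8}$$
Indeed, the $j$-th factorial moment of the number of forbidden cells used is $\mu^j+O(1/\nu)$, where $\mu\le\Delta$ is its mean, and the Bonferroni inequalities apply.

**Lemma 7.** *With probability bounded away from zero, seven independent uniform solutions have pairwise disjoint projections and at least $e^{0.09n}$ combinations.*

**Proof of Lemma 7.** Fix $n_1,\dots,n_7\in\{\lfloor n/7\rfloor,\lceil n/7\rceil\}$ with sum $n$. Let $\xi$ count the ways to select $n_b$ triples from the $b$-th solution, for all $b$, so that every index is covered exactly once. Put $M=n!/\prod_bn_b!=\Theta(n^{-3}7^n)$. By (4),
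$$\mathbb E\xi=M^3\prod_b\binom n{n_b}^{-2}=\Theta(n^{-2}e^{fn}),\qquad f=\ln7+12\ln\frac67>0.096.$$

For the second moment, represent each solution by three independent uniform bijections from $\{1,\dots,n\}$ to $I$, $J$ and $K$. The number of pairs of $n_b$-subsets of an $n$-set with $k$ common elements is
$$M_b(k)=\frac{n!}{k!\,((n_b-k)!)^2\,(n-2n_b+k)!}.$$
The number of pairs of ordered partitions with part sizes $n_b$, in which the two $b$-th parts have $k_b$ common elements, is
$$P(\mathbf k)=M\,q(\mathbf k)\prod_b\binom{n_b}{k_b}6^{n_b-k_b}.$$
Here $q(\mathbf k)$ is defined by letting $n_b-k_b$ items of each part $b$ move independently to uniformly chosen other parts. It is the probability that all part sizes are preserved.

There are $\prod_bM_b(k_b)$ pairs of selections with overlaps $\mathbf k$. In each of the three index sets, independently, both selections form partitions with probability $P(\mathbf k)/\prod_bM_b(k_b)$. Hence
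$$\mathbb E\xi^2=M^3\sum_{\mathbf k}q(\mathbf k)^3\prod_bF_b(k_b),\qquad F_b(k)=\frac{\binom{n_b}{k}^3\,6^{3(n_b-k)}}{M_b(k)^2}.\tag{9}$$

With $\rho=k/n_b$, Stirling's formula gives $7^{3n/7}F_b(k)=n^{O(1)}e^{ng(\rho)/7}$, where
$$g(\rho)=-11\ln7-\rho\ln\rho+(1-\rho)\ln(1-\rho)+3(1-\rho)\ln6+2(5+\rho)\ln(5+\rho).$$
For $\rho\in[1/14,1/2]$ the factor $n^{O(1)}$ is $O(n^{3/2})$. We have
$$g'(\rho)=\ln\frac{(5+\rho)^2}{216\rho(1-\rho)},\qquad (5+\rho)^2-216\rho(1-\rho)=(7\rho-1)(31\rho-25).$$
So the only local maxima of $g$ on $[0,1]$ are $g(1/7)=2f$ and $g(1)=f$, and $g''(1/7)<0$. It follows that $g(\rho)\le2f-\sigma(\rho-1/7)^2$ for some constant $\sigma>0$.

The terms of (9) in which some $k_b/n_b$ lies outside $[1/14,1/2]$ therefore total $e^{(2f-\Omega(1))n}$. In the other terms $q(\mathbf k)=O(n^{-3})$. Indeed, the number of items entering part 1 is binomial and takes its required value with probability $O(n^{-1/2})$. Given all moves out of parts $2,\dots,7$, the items leaving part 1 must realize six prescribed counts, which has probability $O(n^{-5/2})$. Summing the seven Gaussian factors gives
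$$\mathbb E\xi^2=O\big(n^{-9}\cdot n^{-9}\cdot n^{21/2}\cdot n^{7/2}\,e^{2fn}\big)=O\big((\mathbb E\xi)^2\big).$$

Let $\mathcal D$ be the event that the projections are pairwise disjoint. Fix a solution $z$ split into parts of sizes $n_b$, and condition on each part lying in the corresponding random solution. The seven remainders are independent and uniform. Expose them in turn, requiring each projection to avoid the projections of $z$ and of the earlier solutions. By (8), this succeeds with probability bounded away from zero, and it implies $\mathcal D$. Hence $\mathbb E(\xi\mathbf 1_{\mathcal D})=\Omega(\mathbb E\xi)$.

By the Paley–Zygmund inequality, $\xi\mathbf 1_{\mathcal D}\ge e^{0.09n}$ with probability bounded away from zero. On $\mathcal D$, different selections give different combinations. □

**Proof of Theorem 2.** For $T=1$, each $C(y^b)$ is the optimum of an $n\times n$ assignment problem with independent uniform costs. Its mean $\mu_n$ tends to $\zeta=\pi^2/6$ [16]. For every fixed $t>0$, it deviates from $\mu_n$ by more than $t$ with probability $n^{-\omega(1)}$ [14, Section 10]. Thus $C'\to\zeta$ in probability.

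*One group of seven runs.* Each output has the same projection as its start. If the seven projections are pairwise disjoint, the runs solve independent two-index problems. By symmetry, the optimal bijection $I\to K$ of each problem is uniform and independent of the vector of selected costs, indexed by $I$. This vector is exchangeable. So the conclusion of Lemma 7 holds for the outputs with probability bounded away from zero. Condition on such outputs. The seven cost vectors remain independent and keep their laws.

The Sauer–Shelah lemma [17,18] states that a family of more than $\sum_{j<d}\binom{7n}{j}$ subsets of a $7n$-set has a $d$-set on which every subset occurs as an intersection. Apply it to the combinations, and keep the part of this set that lies in one suitable output $y^b$. We obtain a set $D\subseteq y^b$ of even size $d\ge\alpha n$, with $\alpha>0$ absolute, such that every $P\subseteq D$ equals $z_P\cap D$ for some combination $z_P$. Fix $D$ and all the $z_P$ before looking at the costs.

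Let $P$ be the cheaper half of $D$. By exchangeability, $P$ is independent of the costs outside $D$. Every triple has mean cost $\mu_n/n$. Hence, for any distinct $e,e'\in D$,
$$\mathbb E\,C(z_P)=\mu_n-\tfrac12\,\mathbb E\big(C(D\setminus P)-C(P)\big)\le\mu_n-\tfrac d4\,\mathbb E|c_e-c_{e'}|.$$
The inequality follows by splitting $D$ into fixed pairs and comparing $P$ with the set of the cheaper members of these pairs.

Conditioning on $c_e$ and $C(y^b)$, Jensen's inequality gives $\mathbb E|c_e-c_{e'}|\ge\mathbb E|c_e-C(y^b)/n|$. With probability $e^{-2}-o(1)$, all entries in a given row exceed $2/n$ while the optimum is at most $1.7$. Thus $\mathbb E|c_e-c_{e'}|\ge0.04/n$, and
$$\mathbb E\,C(z_P)\le\mu_n-0.01\alpha .$$

Call a group of seven runs *successful* if its projections are pairwise disjoint and it has a combination of cost at most $\zeta-0.005\alpha$. By Markov's inequality, a group is successful with probability at least $2\kappa$, for an absolute constant $\kappa>0$.

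*Many groups.* Call a group *favorable* if its conditional probability of success, given its starts, is at least $\kappa$. A group is favorable with probability at least $\kappa$, and this property is invariant under relabeling $J$. Apply (8) to a uniform relabeling of $J$. It shows that, given any bounded number of projections, a new group is favorable and avoids all of them with probability bounded away from zero.

Split the pool into $\lfloor N/7\rfloor\to\infty$ groups and scan their starts. For every fixed $k$, whp we find $k$ favorable groups whose $7k$ projections are pairwise disjoint. These groups read disjoint sets of entries, so given the starts they succeed independently. All of them fail with probability at most $(1-\kappa)^k$. Since $k$ is arbitrary, whp some group is successful. As $C'\to\zeta<2$ in probability, the theorem holds with $\gamma=0.002\alpha$. □

## 6. Conclusions

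For independent uniform costs and polynomially many local search runs of at most $n^\delta$ iterations, the relative gain from combining at most six solutions at a time is whp at most $n^{-1+\varepsilon}$. This covers every successive pairwise strategy, as well as unlimited use of an exact solver for the four-solution problem shown to be NP-hard in [4]. Theorem 2 shows that six is the largest number for which the statement holds.

The results are asymptotic and concern continuous costs, so they do not conflict with the experiments of [3,4], which used integer costs and $n\le19$. We have not proved that the local search reaches an exact local optimum within $n^\delta$ iterations, and Theorem 1 does not cover algorithms that apply local search again to combined solutions. Theorem 2 is proved only for one-iteration runs and asserts only existence. It remains open whether an improving combination of seven such solutions with a constant relative gain can be found in polynomial time.

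## References

1. Garey, M.R.; Johnson, D.S. *Computers and Intractability*; Freeman: San Francisco, CA, USA, 1979.
2. Afraimovich, L.G.; Emelin, M.D. Combining Solutions of the Axial Assignment Problem. *Autom. Remote Control* **2021**, *82*, 1418–1425.
3. Afraimovich, L.G.; Emelin, M.D. Heuristic Strategies for Combining Solutions of the Three-Index Axial Assignment Problem. *Autom. Remote Control* **2021**, *82*, 1635–1640.
4. Afraimovich, L.G.; Emelin, M.D. Complexity of Solutions Combination for the Three-Index Axial Assignment Problem. *Mathematics* **2022**, *10*, 1062.
5. Eremeev, A.V.; Kovalenko, J.V. Optimal Recombination in Genetic Algorithms. arXiv:1307.5519.
6. Jiang, H.; et al. Approximate Muscle Guided Beam Search for Three-Index Assignment Problem. arXiv:1703.01893.
7. Huang, G.; Lim, A. A Hybrid Genetic Algorithm for the Three-Index Assignment Problem. *Eur. J. Oper. Res.* **2006**, *172*, 249–257.
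8. Gutin, G.; Karapetyan, D. Local Search Heuristics for the Multidimensional Assignment Problem. arXiv:0806.3258.
9. Frankston, K.; Kahn, J.; Narayanan, B.; Park, J. Thresholds versus Fractional Expectation-Thresholds. *Ann. Math.* **2021**, *194*, 475–495.
10. Frieze, A.; Sorkin, G.B. Efficient Algorithms for Three-Dimensional Axial and Planar Random Assignment Problems. *Random Struct. Algorithms* **2015**, *46*, 160–196.
11. Cooper, C.; Frieze, A.; Molloy, M.; Reed, B. Perfect Matchings in Random r-Regular, s-Uniform Hypergraphs. *Comb. Probab. Comput.* **1996**, *5*, 1–14.
12. Frieze, A.; Pérez-Giménez, X. Contiguity of Unions of Perfect Matchings and Random Regular Uniform Hypergraphs. arXiv:2611.16160.
13. Villani, L.; Yang, D. Planted Matchings in Random Hypergraphs. arXiv:2612.05323.
14. Talagrand, M. Concentration of Measure and Isoperimetric Inequalities in Product Spaces. *Publ. Math. IHÉS* **1995**, *81*, 73–205.
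15. Aizenman, M.; Lebowitz, J.L. Metastability Effects in Bootstrap Percolation. *J. Phys. A* **1988**, *21*, 3801–3813.
16. Aldous, D.J. The ζ(2) Limit in the Random Assignment Problem. *Random Struct. Algorithms* **2001**, *18*, 381–418.
17. Sauer, N. On the Density of Families of Sets. *J. Comb. Theory Ser. A* **1972**, *13*, 145–147.
18. Shelah, S. A Combinatorial Problem; Stability and Order for Models and Theories in Infinitary Languages. *Pac. J. Math.* **1972**, *41*, 247–261.
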